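\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\bp}{\bar\pi}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Surplus Extraction from Competing Bidders\\ with Approximate Bid Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When bids can be predicted accurately, a constant fraction of the optimal revenue is easy to collect. The informative measure is then the \emph{separation}, the gap between efficient welfare and revenue. We determine the smallest separation attainable with $n$ additive bidders, any number of items and independent prediction errors, up to a factor $O(\log n)$ on every instance. The benchmark is the optimal Bayesian incentive compatible mechanism. The guarantee is attained by an auction in which each bidder buys one of a few membership tiers and every item is sold separately. With $K$ tiers there is an additive error of $2^{-2^K}$ times the welfare. For indivisible items the auction can be computed in polynomial time. The factor $\log n$ is tight for our construction.
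\end{abstract}

\section{Introduction}

An ad exchange has a good estimate of what each advertiser will pay for each impression. If the estimates were exact, it could allocate efficiently and keep the entire surplus. Prediction errors force it to leave some surplus to the bidders and to destroy some by misallocation. Mu\~noz Medina and Vassilvitskii \cite{MV} called the total loss the \emph{separation}, and asked which distributions allow it to be small. For one bidder and one item they proved the tight bound $(3B)^{1/3}\sigma^{2/3}$, where $B$ is the mean bid and $\sigma^2$ its variance.

An exchange, however, sells many items to many bidders, and two difficulties arise. First, errors on different items partly cancel, so the seller should link the sales. The optimal way to do so is not understood, and the linear program that describes it has size exponential in the number of items. Second, bidders compete. An item withheld from one bidder has to be passed to another, which changes the rent that the second bidder can claim on all of her items.

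The usual remedy is a simple auction that earns a constant fraction of the optimal revenue. This says little when predictions are good. If the best mechanism loses $0.1\%$ of the surplus, an auction that loses $30\%$ is still a constant approximation. We therefore ask for a simple auction whose \emph{loss} is comparable to the smallest possible loss, on every instance.

We show that a very weak link between the items is enough. Each bidder chooses a tier from a short list and pays its fee. Each item is then sold by its own Myerson-type auction, which favors bidders in the more expensive tiers.

\subsection{Related Work}

Myerson \cite{Mye} found the optimal auction for a single item. Learning reserve prices from features was studied in \cite{MM} and reduced to regression in \cite{MV}, from which we take our objective. Bounds with the exponent $2/3$ also appear in work on bundling and two-part tariffs for one buyer \cite{Arm,BB,MS}. They bound the loss by a function of the variance, and do not compare it with the loss of the optimal mechanism.

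The closest comparison of that kind is due to Frick, Iijima and Ishii \cite{FII}. For one buyer and a fixed set of goods, they show that bundling approaches full extraction at the optimal rate as the seller's data becomes rich. A recent preprint on the cost of dominant strategies \cite{Cost} analyzes entry fees for a fixed number of buyers and many goods. Our bounds take no limit in the data or in the number of goods.

Another line of work approximates revenue itself. Constant factors are known for one additive buyer \cite{BILW,MS,Hua} and for many buyers \cite{Yao,CDW16,CM}, using separate sales and entry fees. Fees that bidders accept or decline in a Bayesian equilibrium are used in \cite{DFLSV}. These results do not bound the ratio of separations. Exact algorithms \cite{AFHHM,CDW12} take time polynomial in the number of types, which here is exponential in the number of items.

We borrow several tools. Replacing a bidder by a resampled type goes back to \cite{HL}, and Lemma~\ref{lem:mono} is the equivalence of Bayesian and dominant strategy implementation \cite{MaV,GGKMS}. Our doubly exponential scale of probabilities is that of generic chaining \cite{Tal}. Lemma~\ref{lem:first} was suggested by reverse hypercontractivity \cite{MOS}.

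\textbf{Our results.} Every Bayesian incentive compatible mechanism can be replaced by a tiered auction that multiplies each bidder's rent by $O(\log n)$ and the welfare loss by a constant, up to an additive term doubly exponentially small in the number of tiers (Theorem~\ref{thm:main}). The factor does not depend on the number of items or on the distributions. Each item may have its own downward closed feasibility constraint. We know of no earlier instance-by-instance guarantee on separation for several bidders and several items.

Along the way we obtain a convex program whose value is the optimal separation up to $O(\log n)$, and we show that this factor is tight (Theorem~\ref{thm:formula}). To this accuracy, the program tells which multi-bidder markets allow the seller to extract nearly all the surplus.

\section{Setup}

There are $n$ bidders and $m$ items. We fix the features observed by the seller. The value $b_{ij}\ge0$ of bidder $i$ for item $j$ is then a prediction plus an error. We assume that the $b_{ij}$ are independent, with known distribution functions $F_{ij}$ and finite supports $T_{ij}$. No constant below depends on the supports. Our bounds are linear, so they can be averaged over the features.

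Item $j$ has a finite set $\cF_j\subset[0,1]^n$ of feasible allocations, closed under setting a coordinate to zero. An \emph{indivisible} item has $\cF_j=\{0,e_1,\dots,e_n\}$. Other choices describe several copies of an item, or a page with several ad slots. Allocation $z\in\cF_j$ is worth $b_{ij}z_i$ to bidder $i$. Values add across items, utilities are quasilinear, and lotteries are allowed. The efficient welfare is
\[
B=\sum_j B_j,\qquad B_j=\E\Big[\max_{z\in\cF_j}\sum_i b_{ij}z_i\Big].
\]

A \emph{mechanism} is always Bayesian incentive compatible and interim individually rational. Let $U_i$ be the expected utility, or \emph{rent}, of bidder $i$. Let $W_j$ be $B_j$ minus the expected welfare from item $j$, and let $W=\sum_jW_j$. The separation is
\[
S=B-\text{revenue}=W+\sum_iU_i ,
\]
and $S^*$ is its minimum over all mechanisms.

Functions on $T_{ij}$ are extended to right-continuous step functions that vanish to the left of $T_{ij}$. Logarithms are natural.

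\subsection{Tiered Auctions}

In a \emph{$K$-tier auction} each bidder $i$ names a tier $\tau_i\in\{1,\dots,K+1\}$ and a bid in $T_{ij}$ for each item $j$. She pays a fixed nonnegative fee for her tier. Tier $K+1$ means staying out, with no fee and no allocation.

Item $j$ is allocated by a rule that sees only the tiers and the bids for $j$. Whatever the others send, bidder $i$'s allocation $X_i(k,t)$ is nondecreasing in her bid $t$ and nonincreasing in her tier $k$. She pays Myerson's price $tX_i(k,t)-\int_0^tX_i(k,s)\,ds$. Truthful bidding is therefore dominant in every tier, and leaves her $\int_0^{b_{ij}}X_i(k,s)\,ds$ on item $j$.

An \emph{equilibrium} is a Bayes--Nash equilibrium with truthful bids and possibly randomized tier choices. By the revelation principle it defines a mechanism.

An interim allocation rule for one item is \emph{feasible} if it is induced by a map from type profiles to lotteries over $\cF_j$. We use the following result twice. Appendix~\ref{app:more} gives a short proof.

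\begin{lemma}[\cite{MaV,GGKMS}]\label{lem:mono}
Consider one item and independent types with finite supports. Every feasible interim rule $\pi$ is induced by a lottery $X$ over virtual welfare maximizers such that $\pi_i(\theta_i)\le\pi_i(\theta_i')$ implies $X_i(\theta_i,\theta_{-i})\le X_i(\theta_i',\theta_{-i})$ for all $\theta_{-i}$.
\end{lemma}

\section{Warmup}

Two examples with two bidders and indivisible items show what competition demands of an auction.

\textbf{Fees must average over the competition.} Let bidder 1 have values uniform on $\{1,2\}$. Let bidder 2 have value $0$ with probability $1/m$ and value $3$ otherwise. Offer each item to bidder 2 at price $3$. Offer bidder 1 all leftover items, in advance, for $3/2-\sqrt{(\log m)/m}$. They are worth $\frac1m\sum_jb_{1j}$ to her, so Hoeffding's inequality gives $S^*=O(\sqrt{(\log m)/m})$.

Now take any dominant strategy, ex post individually rational auction. With probability at least $1/e$, bidder 2 has exactly one zero, say on item $j$. Fix all values but $b_{1j}$, and let $z$ be the probability that bidder 1 receives $j$ when $b_{1j}=1$. The auction loses welfare $1-z$ when $b_{1j}=1$, and leaves rent at least $z$ when $b_{1j}=2$. Its separation is thus at least $1/(2e)$, an unbounded multiple of $S^*$.

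\textbf{Withheld items must be reallocated.} Take one item. Bidder 1 has value $2$ or $3$ with equal probability, and bidder 2 has value $2-\eta$. Offering the item to them in turn at prices $3$ and $2-\eta$ has separation $\eta/2$. A mechanism that sells only to the highest bidder, and serves the value $2$ with probability $z$, has separation at least $z/2+(1-z)\ge1/2$. So we cannot treat the bidders one at a time and discard what they refuse.

\section{Results Overview}

Throughout, $C$ is an absolute constant. We have not tried to make it small.

\begin{theorem}\label{thm:main}
Consider any mechanism, with welfare loss $W$ and rents $U_i$. For every $K\ge1$ there is a $K$-tier auction with an equilibrium in which the welfare loss is at most $15W+2^{-2^K}B$ and each bidder $i$ has rent at most $C\log(2n)\,U_i$. In particular, some $K$-tier auction has an equilibrium with separation at most
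\[
C\log(2n)\,S^*+2^{-2^K}B .
\]
\end{theorem}

If $S^*>0$, about $\log_2\log_2(B/S^*)$ tiers make the guarantee purely multiplicative. With five tiers the additive term is already below $10^{-9}B$.

\subsection{Algorithm Description}

Set
\[
L=\log(64n),\qquad L_k=2^{k-1}L,\qquad \eps_k=e^{-L_k},
\]
so that $L>4$ and $\eps_{k+1}=\eps_k^2$. Let $\alpha_k=\eps_k/2$ for $2\le k\le K+1$, and $\alpha_1=1-\sum_{k\ge2}\alpha_k$. Then $\alpha_1\ge1-\eps_2$ and $\alpha_1^{-n}\le2$.

We first measure the rent created by an increase in allocation. Fix a bidder and drop her index. For functions $g=(g_j)$ on the sets $T_j$, let $y_j=\int_0^{b_j}g_j$ and define
\[
\Phi_k(g)=\inf\Big\{a>0:\ \max_j\E y_j\le a,\quad \sum_j\log\E\,e^{L_k(\E y_j-y_j)/a}\le L_k\Big\}.
\]
This plays the role that the standard deviation plays in \cite{MV}. For example, if $y_j$ is subgaussian with parameter $\sigma_j$, the second condition holds once $a^2\ge L_k\sum_j\sigma_j^2/2$.

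\begin{lemma}\label{lem:phi}
$\Phi_k$ is finite, convex and positively homogeneous, hence continuous and subadditive. If $0\le g'\le g$, then $\Phi_k(g')\le\Phi_k(g)$.
\end{lemma}

The algorithm pretends that each bidder is placed in tier $k$ with probability $\alpha_k$, independently of everything else. Its variables are the interim allocations $\pi_{ijk}(t)$ of item $j$ to bidder $i$ with tier $k$ and value $t$. Call $\pi$ \emph{valid} if it is feasible for each item under this distribution of tiers and values, is nondecreasing in $t$, is nonincreasing in $k$, and vanishes for $k=K+1$. Write $\pi_{ik}=(\pi_{ijk})_j$ and
\[
W(\pi)=B-\sum_{i,j,k}\alpha_k\E[b_{ij}\pi_{ijk}(b_{ij})],\qquad
R_i(\pi)=\sum_{k=1}^K\Phi_k(\pi_{ik}-\pi_{i,k+1}).
\]

\medskip\noindent\textbf{Algorithm.}
\begin{enumerate}
\item Minimize $W(\pi)+\sum_iR_i(\pi)$ over valid $\pi$. Call the minimum $\Gamma_K$.
\item Turn $\pi$ into one auction per item using Lemma~\ref{lem:mono}.
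\item Charge bidder $i$, for the upgrade from tier $k+1$ to tier $k$, its average value to her less a discount of $10\,\Phi_k(\pi_{ik}-\pi_{i,k+1})$. Charge zero if this is negative.
\end{enumerate}

\begin{theorem}\label{thm:formula}
On every instance, $S^*/12\le\Gamma_K\le C\log(2n)\,S^*+\eps_{K+1}B$. For all large $n$ there is an instance with $S^*\le2$ and $\Gamma_K=\Omega(\log n)$ for every $K$.
\end{theorem}

The average value in step 3 depends on the tier choices of the other bidders. The seller can avoid computing these choices by letting the fees depend on the other bidders' messages.

\begin{corollary}\label{cor:alg}
Let the items be indivisible and let $0<\delta\le1/4$. In time polynomial in the size of the input $(F_{ij})$ and in $\log(1/\delta)$, one can compute an auction with $O(\log\log(1/\delta))$ tiers that has an equilibrium with separation at most $C\log(2n)S^*+\delta B$. Its fees depend on the other bidders' messages and may be negative.
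\end{corollary}

\section{Bounding Separation}

This section shows that no mechanism can do much better than the convex program. The main step bounds the rent of one bidder from below, using only the distribution of her allocation on each item.

Fix the bidder. Let $u(b)$ and $x_j(b)$ be her interim utility and allocation. Both are nonnegative, and incentive compatibility gives
\begin{equation}\label{eq:ic}
u(t',b_{-j})\ge u(t,b_{-j})+(t'-t)\,x_j(t,b_{-j})\qquad(t,t'\in T_j).
\end{equation}
In particular $x_j$ is nondecreasing in $b_j$. Write $x_j(t)$ for the random variable $x_j(t,b_{-j})$. Put $p=1-1/L$ and $\|f\|_p=(\E f^p)^{1/p}$.

Suppose that the bidder keeps a certain allocation except with probability $\eps_k$. She then keeps it most of the time even if we push her values down, by a change of distribution of relative entropy about $L_k$. Her utility falls during the push and cannot become negative, so it must have been large at the start. We will add up pushes at all scales $k$.

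Call nonnegative functions $\bp_{jk}$ on $T_j$, for $1\le k\le K$, \emph{targets} for $(u,x)$ if:
\begin{itemize}
\item[(T0)] $\bp_{jk}(t)$ is nondecreasing in $t$ and nonincreasing in $k$;
\item[(T1)] $\bp_{j1}(t)\le\|x_j(t)\|_p$;
\item[(T2)] $\Pr[x_j(t)<\bp_{jk}(t)]\le\eps_k$ for $k\ge2$;
\item[(T3)] for $k\ge2$, $F_j(t)<\eps_k^2F_j(t')$ implies $\bp_{j1}(t)\le\bp_{jk}(t')$.
\end{itemize}

\begin{theorem}\label{thm:rent}
Let $u,x\ge0$ satisfy \eqref{eq:ic}, and let $\bp$ be targets for $(u,x)$. There are functions $\pi_{jk}$ satisfying (T0) and $\bp_{jk}\le\pi_{jk}\le\bp_{j1}$ such that, with $\pi_{K+1}=0$,
\[
\sum_{k=1}^K\Phi_k(\pi_k-\pi_{k+1})\le 90L\,\E u .
\]
\end{theorem}

The proof is in Appendix~\ref{app:rent}.

\subsection{Decoupling the Items}

We need targets that are feasible for all bidders at once and that waste little welfare. We obtain them by replaying the given mechanism on one item at a time.

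\begin{lemma}\label{lem:decouple}
For any mechanism with welfare loss $W$ and rents $U_i$, there is a valid $\pi$ with $W(\pi)\le e^2W+\eps_{K+1}B$ and $R_i(\pi)\le2700L\,U_i$ for all $i$.
\end{lemma}

\begin{proof}
\emph{Ranks.} Fix an item $j$. Let $\chi_i$ be the quantile function of bidder $i$'s interim allocation $x_{ij}(b_i)$. Let $\omega_i$ be the rank of this allocation, with ties broken at random. Then $\omega_i$ is uniform on $(0,1)$ and $x_{ij}(b_i)=\chi_i(\omega_i)$.

Condition the mechanism on the numbers $x_{ij}(b_i)$, regard these as types, and apply Lemma~\ref{lem:mono}. We get a rule $X(\omega_1,\dots,\omega_n)$ with interim allocations $\chi_i$, in which $X_i$ is nondecreasing in $\omega_i$.

Drop the indices $i,j$. Let $\nu$ be the joint law of the value and the rank. Let $\nu^\uparrow$ be the law of $(F^{-1}(V),V)$ for uniform $V$. Let $\omega(t,\xi)$ be the $\xi$-quantile of the rank given the value $t$. It is nondecreasing in $t$, because $x_j$ is monotone and the values are independent. The rank is therefore at most $\omega(t,\xi)$ with probability at least $\xi F(t)$. As the rank is uniform,
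\begin{equation}\label{eq:rank}
\omega(t,\xi)\ge\xi F(t).
\end{equation}

\emph{The new rule.} Let $\xi_1$ be uniform on $[\eps_1,1-\eps_1]$, and let $\xi_k$ be uniform on $[\eps_k/2,\eps_k]$ for $2\le k\le K$. Independently, let $V_t$ be uniform on $[F(t-),F(t)]$. Define the capped rank
\[
\rho_k(t)=\min\{\omega(t,\xi_k),\ nV_t\}.
\]
A bidder with tier $k\le K$ and value $t$ is entered into $X$ with rank $\rho_1(t)$ with probability $\lambda_{ijk}(t)$, and with rank $\rho_k(t)$ otherwise. In tier $K+1$ she is entered with rank $\rho_1(t)$ and forfeits what she wins. Let $\pi$ be the resulting interim rule when tiers have law $\alpha$. It is feasible by construction. The probabilities $\lambda$ are chosen at the end.

Whatever $\lambda$ is, given the value, the variable $\xi$ in use has density at most $1/(1-2\eps_1)\le1+1/n$. Indeed, the intervals are disjoint and the $k$th has length $\alpha_k$ for $k\ge2$. So the value and the uncapped rank have law at most $(1+1/n)\nu$.

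The variable $V=V_b$ is uniform on $[0,1]$, and the cap binds only if $nV<1$. On that event $(F^{-1}(nV),nV)$ has law at most $\nu^\uparrow/n$. In particular, the entered rank has density at most $1+2/n$.

\emph{Welfare.} The loss of $X$ is the nonnegative function
\[
\ell=\max_{z\in\cF_j}\sum_ib_{ij}z_i-\sum_ib_{ij}X_i(\omega).
\]
View it as a function of one bidder's value and rank, with all else fixed. For $t\le t'$ and $\rho\le\omega$,
\[
\ell(t,\rho)+\ell(t',\omega)-\ell(t',\rho)-\ell(t,\omega)=-(t'-t)\big(X_i(\omega)-X_i(\rho)\big)\le0 .
\]
Hence $\ell(t,\rho)\le\ell(t,\omega)+\ell(t',\rho)$. When the cap binds, use this with $\rho=nV$, with $t'=F^{-1}(nV)\ge t$, and with $\omega$ the uncapped rank. The expectation of $\ell$ over this bidder is then at most its integral against
\[
(1+1/n)\nu+\nu^\uparrow/n=(1+2/n)\bar\nu,
\]
where $\bar\nu$ is a probability law with the marginals of $\nu$. Repeating this for every bidder bounds the expected loss by
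\[
e^2\int\ell\,d\bar\nu_1\cdots d\bar\nu_n=e^2\Big(B_j-\sum_i\int t\,\chi_i(\omega)\,d\bar\nu_i\Big)\le e^2W_j .
\]
The last step holds because $\nu^\uparrow$ maximizes $\int t\chi(\omega)$ among laws with these marginals.

Forfeits cost $\alpha_{K+1}/\alpha_1$ times the welfare of the bidders in tier 1, which is at most $\eps_{K+1}B_j$ in total. This proves the bound on $W(\pi)$ for every $\lambda$.

\emph{Targets.} Fix bidder $i$ and $\lambda_{-i}$. Let $\hat\chi(\omega)$ be her expected allocation of item $j$ at rank $\omega$, against the ranks entered for the others. It is nondecreasing, and the density bound gives $\hat\chi\le e^2\chi$. We claim that $\bp_{jk}(t)=\E\hat\chi(\rho_k(t))$ are targets for $(30u,30x)$.

Condition (T0) holds because $\rho_k(t)$ is stochastically increasing in $t$ and decreasing in $k$. The function $\phi(\xi)=\chi(\omega(t,\xi))$ is a quantile function of $x_j(t)$. For $k\ge2$ we have $\bp_{jk}(t)\le e^2\phi(\eps_k)$, which gives (T2).

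For (T1), let $z=\phi(1-\eps_1)$. Then $\eps_1z^p\le\|x_j(t)\|_p^p$, so
\[
\int_0^{1-\eps_1}\phi\le z^{1-p}\|x_j(t)\|_p^p\le \eps_1^{-(1-p)/p}\|x_j(t)\|_p=e^{1/p}\|x_j(t)\|_p .
\]
It remains to note that $e^2e^{1/p}/(1-2\eps_1)\le30$.

For (T3), let $F(t)<\eps_k^2F(t')$. Then $t<t'$, so $nV_{t'}\ge nF(t)$. By \eqref{eq:rank}, also $\omega(t',\xi_k)\ge\eps_kF(t')/2\ge nF(t)$. Thus $\rho_k(t')\ge nF(t)\ge\rho_1(t)$ always.

\emph{Choosing $\lambda$.} For $k\le K$, bidder $i$'s interim rule is $\pi_{ijk}=\lambda_{ijk}\bp_{j1}+(1-\lambda_{ijk})\bp_{jk}$. It is affine in $\lambda_i$ and continuous in $\lambda$. Given $\lambda_{-i}$, consider the set of $\lambda_i$ for which this rule satisfies (T0) and $R_i(\pi)\le2700L\,U_i$. The set is nonempty by Theorem~\ref{thm:rent}. By Lemma~\ref{lem:phi} it is convex and has a closed graph in $\lambda_{-i}$. Kakutani's theorem gives a $\lambda$ that works for all bidders at once.
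\end{proof}

\section{Setting the Fees}

The program assigns tiers at random. We now let the bidders choose them.

\begin{lemma}\label{lem:fees}
For every valid $\pi$ there is a $K$-tier auction with an equilibrium in which the welfare loss is at most $2W(\pi)$, bidder $i$ has rent at most $12R_i(\pi)$, and every bidder chooses tier 1 with probability at least $\alpha_1$.
\end{lemma}

\begin{proof}
Implement $\pi$ on each item by Lemma~\ref{lem:mono}, with pairs (tier, value) as types. The resulting rules have the monotonicity required of a tiered auction, and give nothing to tier $K+1$.

Let $\Sigma$ be the compact convex set of profiles of randomized tier choices with
\[
\Pr[\tau_i=k\mid b_{ij}=t]\le\alpha_k\qquad\text{for all }i,j,t\text{ and all }k\ge2 .
\]
Under any $\sigma\in\Sigma$, the messages on one item have density at most $\alpha_1^{-n}\le2$ with respect to their law in the program. The welfare loss on each item is a nonnegative function of these messages, so the total is at most $2W(\pi)$.

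Fix $\sigma\in\Sigma$ and a bidder $i$. Let $g_{jk}(t)$ be the increase in her expected allocation of item $j$, at bid $t$ and against $\sigma_{-i}$, when she moves from tier $k+1$ to tier $k$. The increase is nonnegative for every profile of the other messages. The density bound therefore gives $0\le g_{jk}\le2(\pi_{ijk}-\pi_{ij,k+1})$, and so
\[
\Phi_k(g_k)\le a_k:=2\Phi_k(\pi_{ik}-\pi_{i,k+1}).
\]

The upgrade is worth $Y_k=\sum_jy_{jk}$ to her, where $y_{jk}=\int_0^{b_{ij}}g_{jk}\ge0$. Put $f_k=(\E Y_k-5a_k)_+$ and let tier $k$ cost $\sum_{l\ge k}f_l$. Her utility in tier $k$ is $\sum_{l\ge k}(Y_l-f_l)$.

Let her best respond, breaking ties toward the smallest index. She chooses tier $k+1$ only if $Y_k<f_k$, which implies $Y_k<\E Y_k-5a_k$. If $a_k=0$, then $Y_k=0$ and this never happens. Otherwise, since $\E y_{jk}\le a_k$, it implies for every $j$ that
\[
\sum_{j'\ne j}(\E y_{j'k}-y_{j'k})>4a_k .
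\]
This event is independent of $b_{ij}$. Each term of the sum that defines $\Phi_k$ is nonnegative by Jensen's inequality, so the bound $L_k$ on that sum still holds without item $j$. By Markov's inequality, the event has probability at most $e^{L_k-4L_k}\le\alpha_{k+1}$.

So $\Sigma$ contains a profile of best responses to $\sigma$ under the fees defined by $\sigma$. Fees and utilities are continuous in $\sigma$, so these profiles form a convex set with a closed graph. Kakutani's theorem gives an equilibrium in $\Sigma$, and we fix the fees at their values there.

Finally, the bidder's utility is at most $\sum_k(Y_k-f_k)_+$. Using $s_+\le e^s$,
\[
\E(Y_k-f_k)_+\le5a_k+\E(\E Y_k-5a_k-Y_k)_+\le5a_k+\frac{a_k}{L_k}e^{L_k-5L_k}\le6a_k .\qedhere
\]
\end{proof}

Theorem~\ref{thm:main} follows by applying Lemma~\ref{lem:fees} to the rule of Lemma~\ref{lem:decouple}, since $2e^2<15$ and $2\eps_{K+1}\le2^{-2^K}$. The same two lemmas give the two inequalities of Theorem~\ref{thm:formula}. Its last claim is proved in Appendix~\ref{app:lower}, and Corollary~\ref{cor:alg} in Appendix~\ref{app:more}.

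\section{Conclusion}

With independent prediction errors, separate auctions linked by a few entry fees lose at most $O(\log n)$ times what the optimal mechanism loses, plus a term that vanishes doubly exponentially in the number of tiers. For a fixed number of bidders the factor is constant, however many items there are.

The result has limits. The constant is large, the seller must know the error distributions, and the guarantee concerns one equilibrium, which we do not compute. The factor $\log n$ is necessary when almost every bidder takes the first tier. We do not know whether tiered auctions with rarely chosen premium tiers can always remove it.

\appendix

\section{Proof of Theorem~\ref{thm:rent}}\label{app:rent}

Let $U=\E u$, let $P=\prod_jP_j$ be the law of $b$, and put $\bp_{K+1}=0$. All laws below are product laws on $\prod_jT_j$, and $Q_j(t)$ denotes the distribution function of a marginal. The relative entropy is
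\[
D(Q)=\sum_jD(Q_j),\qquad D(Q_j)=\E f(dQ_j/dP_j),\qquad f(r)=r\log r-r+1\ge0 .
\]
For $g\ge0$ define
\[
\mu_j(g_j)=\int g_j\,(1-F_j)=\E\int_0^{b_j}g_j,\qquad
\langle Q,g\rangle=\sum_j\int g_j\,(Q_j-F_j)_+ .
\]

By \eqref{eq:ic}, $u(b)\ge\int_0^{b_j}x_j(t,b_{-j})\,dt$. Together with (T1) this gives
\begin{equation}\label{eq:one}
\mu_j(\bp_{j1})\le U .
\end{equation}
If $U=0$, then $\pi=\bp$ proves the theorem. So assume $U>0$.

Suppose that $M'_j(t)\ge M_j(t)$ for all $j$ and $t$. Change $M$ into $M'$ one coordinate at a time, sum by parts and use \eqref{eq:ic}. This yields
\begin{equation}\label{eq:hybrid}
\E_Mu-\E_{M'}u\ge\sum_j\int\big(M'_j(t)-M_j(t)\big)\,\E_{H^j}x_j(t)\,dt ,
\end{equation}
where each coordinate of the \emph{hybrid} $H^j$ is taken from $M$ or from $M'$.

Write $M\vee Q$ for the law with marginal distribution functions $\max(M_j,Q_j)$.

\begin{lemma}\label{lem:merge}
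Let $H=M\vee Q$, and let $\beta_j$ be the total variation distance between $Q_j$ and $P_j$. Then $D(H_j)\le D(M_j)+D(Q_j)$. Moreover, $H_j$ is within total variation distance $\beta_j$ of a law with relative entropy at most $D(M_j)+\beta_j$.
\end{lemma}

\begin{proof}
Let $h,w,q$ be the densities of $H_j,M_j,Q_j$. An increment of a maximum of two functions lies between their increments, so $h$ lies between $w$ and $q$. Convexity gives $f(h)\le f(w)+f(q)$.

Next let $h'=\min(h,\max(w,1))$. This removes mass at most $\E(q-1)_+=\beta_j$. Since $h'$ lies between $\min(w,q,1)$ and $\max(w,1)$, we have
\[
f(h')\le f(w)+f(\min(q,1))\le f(w)+(1-q)_+ .
\]
Put the removed mass back at points where $h'<1$, without exceeding $1$. There is room because $\E(1-h')_+\ge1-\E h'$, and this only decreases $f$.
\end{proof}

\begin{lemma}\label{lem:gibbs}
Let $g\ge0$. If $\langle Q,g\rangle\le A$ whenever $D(Q)\le L_k/8$, then $\Phi_k(g)\le\max\{8A,\max_j\mu_j(g_j)\}$.
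\end{lemma}

\begin{proof}
Let $a$ exceed the right side. Put $\theta=L_k/a$ and $Y=\sum_j\int_0^{b_j}g_j$, and let $Q\propto e^{-\theta Y}P$. Then
\[
\log\E e^{\theta(\E Y-Y)}=\theta(\E Y-\E_QY)-D(Q)\le\theta\langle Q,g\rangle-D(Q).
\]
If $D(Q)\le L_k/8$, this is at most $\theta A\le L_k$. Otherwise apply the hypothesis to the marginals $P_j+s(Q_j-P_j)$ with $s=L_k/(8D(Q))$, using the convexity of $D$. It gives $\theta\langle Q,g\rangle\le\theta A/s\le D(Q)$.
\end{proof}

The next lemma treats the first tier, and is the only source of the factor $L$.

\begin{lemma}\label{lem:first}
$\Phi_1(\bp_1)\le16LU$.
\end{lemma}

\begin{proof}
By \eqref{eq:one} and Lemma~\ref{lem:gibbs}, it is enough to show $\langle Q,\bp_1\rangle\le2LU$ when $D(Q)\le L/8$. Replacing $Q$ by $P\vee Q$, we may assume $Q_j\ge F_j$. Let $Q'_j=P_j+(Q_j-P_j)/L$, and put $\psi(r)=(1+(r-1)/L)^{1-L}$.

Bernoulli's inequality gives $(1+(r-1)/L)^L\ge r$, and clearly $1+(r-1)/L\ge1-1/L$. Hence for $r>0$,
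\[
\psi''(r)=(1-1/L)\big(1+(r-1)/L\big)^{-L-1}\le1/r=f''(r).
\]
It follows that $\psi(r)\le1+\psi'(1)(r-1)+f(r)$, and so $\E\psi(dQ_j/dP_j)\le1+D(Q_j)$.

The density $h$ of any hybrid $H$ of $P$ and $Q'$ thus satisfies $\E h^{1-L}\le e^{L/8}$. The exponent conjugate to $p$ is $1-L$. The reverse H\"older inequality and (T1) give
\[
\E_Hx_j(t)\ge\|x_j(t)\|_p\,(\E h^{1-L})^{-1/(L-1)}\ge\bp_{j1}(t)/2 .
\]
By \eqref{eq:hybrid}, $U\ge\E_Pu-\E_{Q'}u\ge\langle Q,\bp_1\rangle/(2L)$.
\end{proof}

For the other tiers, let $2\le l<k\le K+1$. Call $Q$ \emph{admissible} for $(l,k)$ if
\begin{itemize}
\item[(a)] $D(Q)\le L_l/8$, or
\item[(b)] $D(Q)\le L_k/8$, and the total variation distances between $Q_j$ and $P_j$ sum to at most $1/48$.
\end{itemize}
Let $\Delta(l,k)$ be the supremum of $\langle Q,\bp_l-\bp_k\rangle$ over admissible $Q$.

\begin{lemma}\label{lem:descent}
If $2\le l_1<k_1\le l_2<k_2\le\dots\le K+1$, then $\sum_s\Delta(l_s,k_s)\le2U$.
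\end{lemma}

\begin{proof}
Take $Q^s$ admissible for $(l_s,k_s)$, and put $M^0=P$ and $M^s=M^{s-1}\vee Q^s$. Fix $s$ and write $l=l_s$. By Lemma~\ref{lem:merge},
\[
D(M^{s-1})\le\sum_{r<s}L_{k_r}/8\le L_l/4 .
\]

Let $H$ be a hybrid of $M^{s-1}$ and $M^s$. In case (a), $D(H)\le3L_l/8$. In case (b), $H$ is within total variation distance $1/48$ of a law with relative entropy at most $L_l/4+1/48$.

If an event $E$ has $P(E)\le e^{-L_l}$, the variational formula for relative entropy gives $L_lQ(E)\le D(Q)+\log2$ for every $Q$. Since $L_l\ge8$, we get $H(E)\le1/2$ in both cases. By (T2), then, $\E_Hx_j(t)\ge\bp_{jl}(t)/2$.

Sum \eqref{eq:hybrid} over $s$, and use $u\ge0$ and $\bp_{l_s}\ge\sum_{r\ge s}(\bp_{l_r}-\bp_{k_r})$:
\[
2U\ge\sum_s\sum_j\int\bp_{jl_s}(M^s_j-M^{s-1}_j)\ge\sum_r\sum_j\int(\bp_{jl_r}-\bp_{jk_r})(M^r_j-F_j).
\]
Finally, $M_j^r-F_j\ge(Q_j^r-F_j)_+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rent}]
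Lemma~\ref{lem:descent} controls the second condition in the definition of $\Phi_k$. To meet the first, we limit how fast the allocation of each item falls from one tier to the next.

\emph{Budgets.} Let $G_k$ be the largest sum in Lemma~\ref{lem:descent} over families with all $k_s\le k$, so $G_2=0$. For $2\le k\le K$ put $A_k=G_{k+1}-G_k+U/K$. Since $G_k\ge G_l+\Delta(l,k)$,
\begin{equation}\label{eq:budget}
\Delta(l,k)<A_l+\dots+A_{k-1},\qquad \sum_kA_k\le3U .
\end{equation}

Set $\pi_1=\bp_1$ and $\pi_2=\bp_2$. For $2\le k<K$ let
\[
\pi_{j,k+1}=\max\{\bp_{j,k+1},\ \min(\pi_{jk},c_{jk})\},
\]
where $c_{jk}\ge0$ is the smallest constant for which $\mu_j(\pi_{jk}-\pi_{j,k+1})\le48A_k$. By continuity, equality holds if $c_{jk}>0$. These functions satisfy (T0) and $\bp_{jk}\le\pi_{jk}\le\bp_{j1}$.

\emph{Late points are rare.} Fix $2\le k\le K$. Call $t\in T_j$ \emph{late} if $\pi_{jk}(t)>\bp_{jk}(t)$. Let $J$ be the set of items with a late point, and let $t_j$ be the largest late point of $j\in J$. We claim that
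\begin{equation}\label{eq:late}
\sum_{j\in J}F_j(t_j)\le\eps_k^3 .
\end{equation}

For $k=2$ there are no late points. Otherwise fix $j\in J$. Let $v=\pi_{jk}(t_j)>0$, and let $s_j$ be the least $t$ with $\bp_{j1}(t)\ge v$. Since $\bp_{jk}(t_j)<\bp_{j1}(s_j)$, condition (T3) gives $F_j(t_j)\le\eps_k^{-2}F_j(s_j)$.

Let $l=l(j)$ be the largest index in $[2,k)$ with $\max(\pi_{jl},v)=\max(\bp_{jl},v)$. The index $2$ qualifies. For each $l\le r<k$ there is a point at which $\pi_{j,r+1}$ is at least $v$ and exceeds $\bp_{j,r+1}$. This follows from the maximality of $l$ if $r+1<k$, and the point is $t_j$ if $r+1=k$. Hence $c_{jr}\ge v$.

Step $r$ therefore uses its whole budget and leaves $\min(\pi_{jr},v)$ unchanged. Thus
\begin{equation}\label{eq:backlog}
48\sum_{r=l}^{k-1}A_r=\mu_j(\pi_{jl}-\pi_{jk})
\le\mu_j\big(\max(\bp_{jl},v)-\max(\bp_{jk},v)\big)
\le\int_{s_j}^\infty(\bp_{jl}-\bp_{jk})(1-F_j).
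\end{equation}

Now fix $l$, let $Z=\sum_{j:\,l(j)=l}F_j(s_j)$, and suppose that $Z\ge\eps_k^6$. For the items in this sum put
\[
\theta_j=\frac{F_j(s_j)}{48Z},\qquad Q_j=(1-\theta_j)P_j+\theta_jP_j(\,\cdot\mid b_j\le s_j).
\]
For the other items put $Q_j=P_j$. The total variation distances sum to at most $1/48$, and all densities are at most $1+1/(48Z)\le e^{6L_k-1}$. We have $f(r)\le(r-1)\log r$ for $r\ge1$ and $f(r)\le1-r$ for $r\le1$. Therefore $D(Q)\le6L_k/48$, and $Q$ is admissible for $(l,k)$.

For $t\ge s_j$ we have $Q_j(t)-F_j(t)=\theta_j(1-F_j(t))$. So \eqref{eq:backlog} gives $\Delta(l,k)\ge A_l+\dots+A_{k-1}$, contradicting \eqref{eq:budget}. Hence $Z<\eps_k^6$ for every $l$. The sum in \eqref{eq:late} is then at most $k\eps_k^4\le\eps_k^3$.

\emph{Summing the tiers.} Put $a_k=48A_k$ for $2\le k<K$, and $a_K=48A_K+U$ if $K\ge2$. By construction and \eqref{eq:one}, $\mu_j(\pi_{jk}-\pi_{j,k+1})\le a_k$ for all $j$. Split $\pi_k-\pi_{k+1}$ into the nonnegative parts
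\[
g'=(\bp_k-\pi_{k+1})_+,\qquad g''=\pi_k-\max(\bp_k,\pi_{k+1}).
\]
Since $g'\le\bp_k-\bp_{k+1}$ and $\Delta(k,k+1)<A_k$, Lemma~\ref{lem:gibbs} gives $\Phi_k(g')\le a_k$.

The part $g''$ is supported on late points. For $j\in J$, the variable $y_j=\int_0^{b_j}g_j''$ takes its largest value whenever $b_j>t_j$, and always $\E y_j-y_j\le a_k$. For $j\notin J$ it is zero. By \eqref{eq:late},
\[
\sum_j\log\E e^{L_k(\E y_j-y_j)/a_k}\le\sum_{j\in J}F_j(t_j)e^{L_k}\le1 .
\]
So $\Phi_k(g'')\le a_k$ as well. With Lemmas~\ref{lem:phi} and~\ref{lem:first},
\[
\sum_{k=1}^K\Phi_k(\pi_k-\pi_{k+1})\le16LU+2(48\cdot3+1)U\le90LU.\qedhere
\]
\end{proof}

\section{Additional proofs}\label{app:more}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
Merge the types of each bidder that have equal $\pi_i$, and order the rest by $\pi_i$. The feasible interim rules that are nondecreasing in these orders form a polytope containing $\pi$. Each vertex is the unique maximizer of some functional $\sum_i\E[\phi_i\pi_i]$.

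Myerson's ironing \cite{Mye} gives nondecreasing functions $\bar\phi_i$ with $\E[\phi_i\pi_i]\le\E[\bar\phi_i\pi_i]$ for all nondecreasing $\pi_i$. Equality holds when $\pi_i$ is a function of $\bar\phi_i$. Consider the rule that picks the first $z\in\cF_j$, in a fixed order, maximizing $\sum_i\bar\phi_i(\theta_i)z_i$. It is monotone in each bidder's own type and attains the upper bound, so it induces the vertex. Now write $\pi$ as a mixture of vertices.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
The two conditions with $a=1$ define a closed convex neighborhood of $0$, and $\Phi_k$ is its gauge. If $0\le g'\le g$, then $y_j=y_j'+z_j$, where $y_j'$ and $z_j$ are nonnegative and nondecreasing in $b_j$. For $\theta>0$, Chebyshev's association inequality and Jensen's inequality give
\[
\E e^{\theta(\E y_j-y_j)}\ge\E e^{\theta(\E y'_j-y'_j)}\,\E e^{\theta(\E z_j-z_j)}\ge\E e^{\theta(\E y'_j-y'_j)}.\qedhere
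\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
Take $K=\lceil\log_2\log_2(1/\delta)\rceil$. The $\alpha_k$ are rationals of polynomial length, and $12\eps_{K+1}\le\delta/2$.

For an indivisible item, a linear functional of the interim rule is maximized by awarding the item to the highest positive virtual value. The interim rule of this auction can be computed exactly. By the equivalence of optimization and separation \cite{GLS}, the polytope of valid $\pi$ has a polynomial time separation oracle; see also \cite{AFHHM,CDW12}.

The objective is convex and can be evaluated to any precision by bisection. It is Lipschitz, because $\Phi_k(g)\le2\sum_j\max T_j\cdot\max|g_j|$. The ellipsoid method therefore finds a valid $\pi$ within $\delta B/24$ of the optimum.

After ironing, the same oracle optimizes over the polytope in the proof of Lemma~\ref{lem:mono}. We can thus decompose $\pi$ into vertices, and find a functional exposing each, in polynomial time \cite{GLS}. This produces the item auctions.

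For the upgrade from tier $k+1$ to tier $k$, compute its value against the \emph{realized} messages of the other bidders, averaged over a fresh draw of $b_i$. Charge this amount minus $5a_k$. It is a sum over items and can be computed exactly. Under every $\sigma$ its expectation is $\E Y_k-5a_k$. The proof of Lemma~\ref{lem:fees} applies unchanged with this value of $f_k$, and Theorem~\ref{thm:formula} gives the bound.
\end{proof}

\section{Lower Bound}\label{app:lower}

\begin{proposition}\label{prop:lower}
For all large $n$ there is an instance with indivisible items and $S^*\le2$ that has the following property. Any equilibrium of a tiered auction in which each bidder takes tier 1 with probability at least $1-1/n$ has separation $\Omega(\log n)$.
\end{proposition}

Since $\alpha_1\ge1-1/n$, this and Lemma~\ref{lem:fees} give the last claim of Theorem~\ref{thm:formula}.

\begin{proof}
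Let $m=n^2$, $r=\lfloor(\log n)/8\rfloor$ and $\gamma=r/(2m)$. Each value is $2$ with probability $\gamma$ and $1$ otherwise. Let $N_i$ be the number of high values of bidder $i$, and let $q=\Pr[N_i\ge r]$. Then
\[
q\ge(m\gamma/r)^r(1-\gamma)^m\ge(2e)^{-r}\ge n^{-1/4}.
\]
For $k\ge r$ we have $\Pr[N_i=k+1]\le\Pr[N_i=k]/2$, so $\E(N_i-r)_+\le q$.

Consider an auction with a free tier and a premium tier. Each item goes to a random bidder who bids $2$, or else to a random premium bidder, at Myerson's prices. Suppose that bidders take the premium tier exactly when $N_i\ge r$. A low bid in that tier then wins with some probability
\[
c\le\E\,\frac1{1+\mathrm{Bin}(n-1,q)}\le\frac1{nq}.
\]
The premium tier is worth $cN_i$ and the free tier is worth $0$. The fee $cr$ therefore makes this behavior an equilibrium. The rents sum to at most $ncq\le1$, and the welfare loss is at most $m(1-q)^n=o(1)$. Hence $S^*\le2$.

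Now take an equilibrium as in the statement. The type with all values equal to $1$ has probability at least $e^{-r}>1/n$, so it sometimes takes tier 1. It gains nothing in the item auctions, so tier 1 is free. Let $c_{ij}$ be the interim allocation of a low bid by $i$ on $j$ in tier 1. Then $U_i\ge\gamma\sum_jc_{ij}$.

Let $w_j$ be the probability that item $j$ is unsold, so that $W_j\ge w_j$. The item goes to a low bidder with probability at least $1-n\gamma-w_j$. No tier receives more than tier 1, so $\sum_ic_{ij}\ge1-n\gamma-w_j$. Therefore
\[
S\ge\sum_j\big(w_j+\gamma(1-n\gamma-w_j)\big)\ge m\gamma(1-n\gamma)\ge r/4.\qedhere
\]
\end{proof}

\end{document}
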